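# On Estimating Maximum Rank One Underapproximations for Positive Arrays

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $\pi$ be the weight of the maximum rank one underapproximation of an $n_1\times\cdots\times n_k$ probability array with $M$ cells, where $n_1\ge\cdots\ge n_k\ge2$. We ask how many observations are needed, in the worst case, to estimate $\pi$ to within a small $\varepsilon$. Assume that $\log n_1=O(n_2^{1/2-\alpha})$ for some $\alpha>0$. We determine the $k$-th root of this number up to a constant factor, uniformly in $k$, $\varepsilon$ and the dimensions.

Under this assumption and for fixed $k$, the minimax mean absolute error from $N$ observations has order $\min\{1,(M\log n_2/N)^{1/k}\}$, and the maximum likelihood estimator attains it. An $I\times J$ table therefore needs order $IJ\log J/\varepsilon^2$ observations, more than are needed to estimate the whole table in total variation. For $k$ binary items and small fixed $\varepsilon$ the number is $(\Theta(k/\log k))^k$, which is superpolynomial in $M$. The exponent $1/2$ in the assumption cannot be increased.

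---

**Given:** $N$ independent observations from an unknown positive probability array $P=\{p_x\}$ with dimensions $n_1\ge\cdots\ge n_k\ge2$, where $k\ge2$. Put $M=\prod n_l$, $I=n_1$ and $J=M/I$. A *row* consists of the $J$ cells $x=(x_1,\dots,x_k)$ with a given $x_1$. For any non-negative array $\mu$ let

$$\pi(\mu)=\max\Big\{\sum_x\prod_l R_l(x_l):\ R_l\ge0,\ \prod_lR_l(x_l)\le\mu_x\text{ for all }x\Big\}.$$

**Problem:** Find $N(\varepsilon)$, the least $N\ge1$ for which some estimator is within $\varepsilon$ of $\pi(P)$ with probability at least $2/3$, whatever $P$ may be.

**Equivalent problem:** Do the same when $P$ may have zero cells. [By (6) below, $\pi$ is continuous, so the guarantee passes to limits of positive arrays.]

Levin (1985) studied the calculation of $\pi(P)$ for a known two-way table. He proposed a search algorithm and solved the $2\times J$ case explicitly. Rudas, Clogg and Lindsay (1994) proposed $1-\pi(P)$, the smallest fraction of the population outside the independence model, as the *mixture index of fit*. Pearson and Lladser (2020a) treat its calculation for $k$ binary items.

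In applications $P$ is unknown, and the estimate obtained from the observed table is biased and sensitive to empty cells. Pan (2006) examined this by simulation, and Reiczigel et al. (2018) proposed a bias correction. Pearson and Lladser (2020b) found limit laws, at a fixed $P$, for the analogous exchangeable weight. We know of no earlier minimax bounds for $\pi$.

The nearest minimax results concern the $L_1$ distance between two distributions (Jiao, Han and Weissman 2018) and the smallest of many normal means (Carpentier et al. 2021). For the $L_1$ distance, bias correction saves a logarithmic factor relative to the number of cells. For $\pi$ a logarithmic factor is lost instead, unless the table is extremely elongated.

**Formulation as a testing problem:** Consider two priors on non-negative arrays $\mu$ whose total $|\mu|$ is always at least $50N$. Given $\mu$, draw independent Poisson counts with means $\mu_x$. Suppose that

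(T1) the two marginal laws of the counts are within $1/20$ in total variation;

(T2) for some $v$, the event $\pi(\mu/|\mu|)>v+\varepsilon$ has probability at least $0.88$ under the first prior, and $\pi(\mu/|\mu|)<v-\varepsilon$ has probability at least $0.88$ under the second.

Then no estimator based on $N$ observations is within $\varepsilon$ with probability $2/3$ at all the arrays $\mu/|\mu|$. Indeed, except with probability less than $0.01$, the counts supply $N$ independent observations from $\mu/|\mu|$. Comparing such an estimator with $v$ would give a test whose two error probabilities sum to at most $2(1/3+0.12+0.01)<0.95$, contrary to (T1).

**Estimator.** Let $\hat P$ be the array of observed proportions. The maximum likelihood estimator is $\hat\pi=\pi(\hat P)$.

**Principle of the bounds:**

(a) One zero cell, however small its neighbours, forces an underapproximation to give up a whole category of some variable.

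(b) For the upper bound we discard categories of total mass $O(\varepsilon)$ so that every remaining cell can be estimated.

(c) For the lower bound we plant zeros that cannot be detected, in an array for which discarding categories is as costly as possible.

## Explicit solution for k-way arrays

For $0<\varepsilon\le1$ put $\theta=\varepsilon/k$ and define

$$\kappa_1=\min\{e^k-1,\ k/\varepsilon\},\qquad \kappa_{n+1}=\log(1+\kappa_n),\qquad \tau=\tau(\varepsilon)=\prod_{l=1}^k\theta\kappa_{n_l}.$$

For a fixed $\alpha\in(0,1/2)$, our condition on the shape is

$$\log n_1\le\alpha^{-1}n_2^{1/2-\alpha}.\tag{A}$$

For example, it holds with a suitable $\alpha$ whenever $n_1$ is at most a fixed power of $n_2$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend at most on $\alpha$ and may change from line to line.

**Theorem 1.**

(i) *There is an absolute constant $C$ such that, for all dimensions, all $P$ and all $0<\varepsilon\le1$, we have $|\hat\pi-\pi(P)|\le\varepsilon$ with probability at least $2/3$ whenever*
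$$N\ge C^k\,\frac{\log n_2}{\tau(\varepsilon)}.$$

(ii) *There are $c,\varepsilon_0>0$, depending only on $\alpha$, such that under (A), for $\varepsilon\le\varepsilon_0$,*
$$N(\varepsilon)\ge c^k\,\frac{\log n_2}{\tau(\varepsilon)}.$$

**Corollary.**

(a) *Under (A), with constants depending only on $k$ and $\alpha$,*
$$\inf_T\sup_PE|T-\pi(P)|\ \asymp\ \sup_PE|\hat\pi-\pi(P)|\ \asymp\ \min\Big\{1,\Big(\frac{M\log n_2}{N}\Big)^{1/k}\Big\},$$
*where $T$ ranges over all estimators.*

(b) *Let every $n_l$ equal $n$. Fix $n$ and a sufficiently small $\varepsilon$, and let $k\to\infty$. Then $N(\varepsilon)^{1/k}$ has order $k/\log k$ for $n=2$ and $k/\log\log k$ for $n=3$. In general the logarithm is iterated $n-1$ times.*

**Proof.** We first record some properties of $\kappa_n$. For given $n$ write $\sigma_i=\kappa_{i+1}+\cdots+\kappa_n$. The ratio $\kappa_{j-1}/\kappa_j=(e^{\kappa_j}-1)/\kappa_j$ lies between $e^{\kappa_j/2}$ and $e^{\kappa_j}$. Hence

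$$\kappa_ne^{\sigma_i/2}\le\kappa_i\le\kappa_ne^{\sigma_i}\qquad(1\le i\le n).\tag1$$

The inequalities $2x/(2+x)\le\log(1+x)\le x/\sqrt{1+x}$ give

$$\frac1{2+\kappa_n/2}\le\frac1{\kappa_{n+1}}-\frac1{\kappa_n}\le\frac12 .$$

Since $1\le\kappa_2\le k$, these increments are at least $1/(2k)$ for $n\ge2$. Then $\kappa_k\le2$, so they are at least $1/3$ for $n\ge k$. Thus

$$2/n\le\kappa_n\le2k/n\quad(n\ge2),\qquad\kappa_n\le6/n\quad(n\ge2k).\tag2$$

By (2), and by the concavity of $\log(1+x)$,

$$(2\varepsilon/k)^k\le M\tau\le(2\varepsilon)^k,\qquad\tau(\varepsilon)\le\tau(K\varepsilon)\le K^k\tau(\varepsilon)\quad(1\le K\le1/\varepsilon).\tag3$$

**Lemma 1.** *Let $r_2,\dots,r_k$ be probability vectors of lengths $n_2,\dots,n_k$. There are sets of categories $A_2,\dots,A_k$ such that $\sum_l r_l(A_l^c)\le5\varepsilon$ and*

$$\prod_{l\ge2}r_l(x_l)\ge8^{-k}\prod_{l\ge2}\theta\kappa_{n_l}\qquad\text{whenever every }x_l\in A_l.$$

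**Proof.** By a limiting argument we may take the vectors to be positive. Consider one of them, of length $n$, with ordered entries $\theta y_1\ge\cdots\ge\theta y_n$. *Option $i$* keeps the first $i$ categories. Its *cost* is $s_i=y_{i+1}+\cdots+y_n$ and its *gain* is $\log(y_i/\kappa_n)$. Call it admissible if $s_i\le4k$.

We claim that some mixture of admissible options has mean cost at most $1$ and mean gain at least $-\log8$. If $n\ge2k$, keep the categories with $y_i\ge1/n$ and use (2).

Let $n<2k$ and suppose the claim fails. Option $n$ has cost zero, so linear programming duality gives $\rho\ge0$ with

$$y_i\le\tfrac18\kappa_ne^{\rho(s_i-1)}\quad\text{for all admissible }i.$$

Put $\beta=2\rho+1$. As $\beta e^{-\rho}\le2e^{-1/2}<4/3$, every admissible $i$ satisfies

$$\beta y_i\le\tfrac16\kappa_ne^{\beta s_i/2}.\tag4$$

By (1) and (2), $\sigma_1\le2\log(\kappa_1/\kappa_n)\le2k+2\log k\le4k$.

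We show by downward induction that $\beta y_i\le\kappa_i/6$. If this holds for all indices above $i$, then $\beta s_i\le\sigma_i\le4k$. So $i$ is admissible, and (4) and (1) give the assertion for $i$. Summing,

$$k/\varepsilon=\sum y_i\le(\kappa_1+\sigma_1)/6\le(k/\varepsilon+4k)/6<k/\varepsilon.$$

This contradiction proves the claim.

Now choose mixtures for all $k-1$ vectors so as to maximize the total mean gain, subject to total mean cost at most $k$. The maximum is at least $-k\log8$. This linear program has $k$ constraints besides non-negativity, so a basic optimal solution has at most $k$ positive weights. Hence at most one vector uses more than one option, and it uses two. Give that vector the option with the larger gain. The total gain does not fall, and the total cost is at most $5k$. This proves the lemma.

**Lemma 2.** *For non-negative probability arrays $P$ and $Q$, let $d_i$ be the maximum of $|\sqrt{p_x}-\sqrt{q_x}|$ over row $i$, and let $\Delta^2=I^{-1}\sum_id_i^2$. If $\Delta^2\le8^{-k-1}\tau(\varepsilon)$, then $|\pi(P)-\pi(Q)|\le7\varepsilon$.*

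**Proof.** Assume $\Delta>0$ and put $w_i=d_i^2/(I\Delta^2)$, so that $\sum w_i=1$. Write an optimal underapproximation of $P$ as

$$u_x=R(x_1)\prod_{l\ge2}r_l(x_l),$$

with probability vectors $r_l$ and $\sum R(i)=\pi(P)$. Let $A_1=\{i:R(i)>\varepsilon w_i\}$, and take $A_2,\dots,A_k$ from Lemma 1.

Let $x\in\prod A_l$ and $i=x_1$. Then $u_x>0$. Since $\theta\kappa_I\le2\varepsilon/I$, we also have $u_x\ge Iw_i8^{-k}\tau/2$. Consequently $z_x=d_i/\sqrt{u_x}\le1/2$, and

$$q_x\ge u_x(1-z_x)^2\ge u_xe^{-3z_x}.$$

Put $v_1(i)=w_i/R(i)$ and $v_l(j)=1/(n_lr_l(j))$ for $l\ge2$. Then $z_x^2=M\Delta^2\prod_lv_l(x_l)$, and $(M\Delta^2)^{1/k}\le\varepsilon/4$ by (3). The inequality of arithmetic and geometric means gives

$$3z_x\le3z_x^{2/k}\le\theta\sum_lv_l(x_l).\tag5$$

Restrict the $l$-th factor of $u$ to $A_l$ and multiply it by $e^{-\theta v_l}$. By (5), the result is a rank one underapproximation of $Q$. The restrictions remove at most $\varepsilon+5\varepsilon$ from the factors in total. Each multiplication removes at most $\theta$, because $1-e^{-t}\le t$. Every factor has mass at most one, so $\pi(Q)\ge\pi(P)-7\varepsilon$. The lemma follows by symmetry.

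[nb: Lemma 2 and (3) imply, for all $P$ and $Q$,

$$|\pi(P)-\pi(Q)|\le C_k(M\Delta^2)^{1/k},\tag6$$

where $C_k$ depends only on $k$.]

Now take $Q=\hat P$. Chernoff's bound, with the fact that the Kullback–Leibler divergence dominates the squared Hellinger distance, gives $\Pr(|\sqrt{\hat p_x}-\sqrt{p_x}|\ge t)\le2e^{-Nt^2}$ (Okamoto 1958). Taking a union bound within each row and integrating,

$$E\Delta^2\le\frac{1+\log2J}{N}\le\frac{2k\log n_2}{N}.\tag7$$

Part (i) follows from Markov's inequality, Lemma 2 with $\varepsilon/7$ in place of $\varepsilon$, and (3).

For part (ii) we use priors with matching moments. The next lemma is a standard device; compare Cai and Low (2011) and Wu and Yang (2019).

**Lemma 3.** *For an integer $m\ge1$ and $0<\rho\le1/4$, there are probability measures $\nu$ on $[\rho,1]$ and $\nu^\circ$ on $\{0\}\cup[\rho,1]$ with the same first $m$ moments, such that $\nu^\circ\{0\}\ge1-2m^2\rho$. If $\rho=1/4$, then also $\nu^\circ\{0\}\ge3^{-m}$.*

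**Proof.** Let $\xi_0,\dots,\xi_m$ be the extremal points of the Chebyshev polynomial of degree $m$ for the interval $[\rho,1]$. Lagrange's formula gives $f(0)=\sum a_if(\xi_i)$ for all polynomials $f$ of degree at most $m$. The $a_i$ sum to one and alternate in sign. Taking $f$ to be the Chebyshev polynomial gives $\sum|a_i|=\cosh(2mu)$, where $u=\operatorname{artanh}\sqrt\rho$.

Normalize $\sum a_i^+\delta_{\xi_i}$ and $\delta_0+\sum a_i^-\delta_{\xi_i}$ to obtain $\nu$ and $\nu^\circ$. Then

$$\nu^\circ\{0\}=\operatorname{sech}^2(mu)\ge\max\{1-m^2u^2,\ e^{-2mu}\}.$$

Finally, $u^2\le2\rho$, and $e^{2u}=3$ when $\rho=1/4$. This proves the lemma.

Expand the Poisson generating function $e^{w(\zeta-1)}$ in powers of $w$. The coefficient of $w^j$ represents a signed measure of $\ell_1$ norm $2^j/j!$. So if two mixing distributions on $[0,b]$ share their first $m$ moments, their Poisson mixtures $G$ and $G^\circ$ satisfy

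$$\|G^\circ-G\|_1\le\sum_{j>m}(2b)^j/j!.\tag8$$

We now apply Lemma 3 twice, once to cells and once to rows. This nesting resembles the composition of dual polynomials in Boolean complexity (Bun and Thaler 2013).

**Lemma 4.** *Under (A), there are numbers $\lambda\ge c^k\log n_2$ and $b\in[\lambda,C^k\lambda]$, and two laws for a random vector $W\in[0,b]^J$, with the following properties.*

(a) *If independent Poisson counts are drawn with means $W_1,\dots,W_J$, the two resulting laws are within $1/(20I)$ in total variation.*

(b) *Under the first law, $\min_jW_j\ge\lambda$ with probability at least $0.99$.*

(c) *Under the second law, any given set of at least $n_2/20$ coordinates is free of zeros with probability at most $e^{-40k}$.*

**Proof.** Let $K$ be a large constant depending on $\alpha$.

*Case 1: $n_2^\alpha\ge Kk$.* Put

$$m=\lceil(\alpha/2)\log n_2\rceil,\qquad b=\frac m{2e}\,e^{-2k/\alpha},\qquad\lambda=b/4.$$

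Take $\nu,\nu^\circ$ from Lemma 3 with $\rho=1/4$, and rescale them to $[0,b]$. Then $\gamma=\nu^\circ\{0\}\ge n_2^{-\alpha}/3$. By (8),

$$\|G^\circ-G\|_1\le\sum_{j>m}(2eb/m)^j\le e^{-2km/\alpha}\le1/J.\tag9$$

Given $t\in[0,1]$, let the coordinates of $W$ be independent with law $(1-t)\nu+t\nu^\circ$. The counts then have law $(G+t(G^\circ-G))^{\otimes J}$. This is a polynomial in $t$ whose $j$-th coefficient has $\ell_1$ norm at most $\binom Jj J^{-j}\le1/j!$.

Apply Lemma 3 again, with $m'=\lceil\log_2(20I)\rceil$ and $\rho'=1/(200m'^2)$. For the first law of $W$, draw $t$ from the measure with the atom at zero. For the second, draw $t$ from the measure on $[\rho',1]$.

The total variation distance in (a) is at most $\frac12\sum_{j>m'}1/j!\le2^{-m'}\le1/(20I)$. Under the first law $t=0$ with probability at least $0.99$, which gives (b). Under the second law the probability in (c) is at most $\exp(-\rho'\gamma n_2/20)$. By (A), $\rho'\gamma n_2\ge cn_2^\alpha$, and this is at least $800k$ if $K$ is large enough.

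*Case 2: $n_2^\alpha<Kk$.* Now (A) gives $\log n_2\le\log M\le C^k$. Apply Lemma 3 with $m=\lceil\log_2(20M)\rceil$ and $\rho=e^{-40k}/(2m^2)$. Rescale to $b=1/2$ and put $\lambda=\rho/2$. These values satisfy the required bounds.

Let the coordinates of $W$ be independent, with distribution $\nu$ under the first law and $\nu^\circ$ under the second. Then (b) and (c) are immediate. By (8), the total variation distance per coordinate is at most $2^{-m}\le1/(20M)$, which gives (a). This proves the lemma.

Form a whole array $W$ from $I$ independent rows of this kind. Call $z=(x_3,\dots,x_k)$ a *layer*; when $k=2$ there is just one. Under the second law, the following event has probability at least $0.99$:

(Z) $W$ has a zero in every set $U\times V\times\{z\}$ with $|U|\ge n_1/20$ and $|V|\ge n_2/20$.

Indeed, there are at most $2^{kI}$ such sets, and each is free of zeros with probability at most $e^{-2kI}$.

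It remains to construct the rank one array $r_x=\prod r_l(x_l)$ in which the zeros will be planted. Let $\varepsilon\le1/2$.

For $l=1,2$, spread mass $\varepsilon$ evenly over the first $\lfloor n_l/2\rfloor$ categories, which we call *rare*, and put mass $1-\varepsilon$ on the last category. By (2), a rare category has mass at most $3\varepsilon/n_l\le(3k/2)\theta\kappa_{n_l}$.

For $l\ge3$ write $n=n_l$. Let $i_0$ be the largest $i$ with $\sigma_i\ge k$, or $i_0=1$ if there is none. Put $r_l(i)=\theta\kappa_i$ for $i>i_0$. These masses total at most $2\varepsilon$. Put the remainder on category $1$. We claim that, for any set $A$ of categories,

$$r_l(A^c)=\theta s,\quad s<k\quad\Longrightarrow\quad r_l(\max A)\le\theta\kappa_ne^s.\tag{10}$$

Let $i=\max A$. If $i>i_0$, then $s\ge\sigma_i$ and (1) applies. Otherwise $\sigma_{i_0}\le s<k$, which forces $i=i_0=1$ and $\kappa_2<k$. Then $\kappa_1=k/\varepsilon$, so $r_l(1)\le\theta\kappa_1$, and again (1) applies.

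Call a layer *rare* if $\prod_{l\ge3}r_l(x_l)\le e^k\prod_{l\ge3}\theta\kappa_{n_l}$. By (10),

$$A_3\times\cdots\times A_k\text{ contains a rare layer whenever }\sum_{l\ge3}r_l(A_l^c)<\varepsilon.\tag{11}$$

Call a cell *rare* if $x_1$, $x_2$ and its layer are all rare. Such a cell has $r_x\le(3k/2)^2e^k\tau\le9^k\tau$. Define

$$N'=\frac\lambda{9^k\tau},\qquad\mu_x=\begin{cases}W_x&(x\text{ rare})\\N'r_x&(\text{otherwise}).\end{cases}$$

The two laws of $W$ give two priors on $\mu$, and (T1) follows from Lemma 4(a). On rare cells $N'r_x\le\lambda$. Hence, by (3),

$$\big||\mu|-N'\big|\le Mb\le(C\varepsilon)^kN'\le\varepsilon N'/100,$$

provided that $\varepsilon$ is below a constant depending only on $\alpha$.

Under the first prior, by Lemma 4(b) and Markov's inequality, with probability at least $0.9$ at most a tenth of the rare rows have an entry of $W$ below $\lambda$. Setting those rows of $N'r$ to zero leaves an underapproximation of $\mu$. Thus $\pi(\mu)\ge N'(1-\varepsilon/10)$.

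Under the second prior suppose that (Z) holds. The support of a rank one underapproximation of $\mu$ is a product set $B=\prod A_l$ containing no zero of $\mu$. So either $B$ omits more than half of the rare categories of one of the first two variables, or it contains no rare layer. In the first case $r(B)\le1-\varepsilon/2$. In the second, (11) gives $r(B)\le e^{-\varepsilon}\le1-\varepsilon/2$. Thus $\pi(\mu)\le N'(1-\varepsilon/2)+Mb$.

After normalization, $\pi(\mu/|\mu|)$ is at least $1-0.11\varepsilon$ on the first event and at most $1-0.48\varepsilon$ on the second. So (T2) holds with $\varepsilon/6$ in place of $\varepsilon$. Since $|\mu|\ge N'/2$, we obtain $N(\varepsilon/6)\ge N'/100$. With (3), this proves part (ii).

The upper bound in Corollary (a) follows from (6), (7) and Jensen's inequality. For the lower bound, let $\varepsilon$ be a small multiple of the stated rate. Then $N<N(\varepsilon)$ by (ii) and (3), so every estimator has mean absolute error at least $\varepsilon/3$ at some $P$. In Corollary (b), condition (A) holds with $\alpha=1/4$, and $\kappa_n$ is asymptotic to the $(n-1)$-fold logarithm of $k$. Q.E.D.

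## Further results for I × J tables

The arrays just used have rare categories. For two-way tables the same lower bound holds without them.

**Theorem 2.** *Let $k=2$ and assume (A). Let $J$ exceed a constant depending on $\alpha$, and let $N\ge IJ\log J$. Then every estimator has mean absolute error at least $c\sqrt{IJ\log J/N}$ at some table whose entries all lie between $1/(2IJ)$ and $2/(IJ)$.*

**Proof.** Put $a=50N/M$. We repeat Case 1 of Lemma 4 with the same $m$, with Poisson means $a+W_j$, and with

$$b=e^{-4/\alpha}\sqrt{am/e}\le a,\qquad\lambda=b/4.$$

Only (9) needs a new proof. Let $L_w$ be the likelihood ratio of Poisson$(a+w)$ to Poisson$(a)$. Under the latter law $EL_wL_{w'}=e^{ww'/a}$, so the coefficient of $w^j$ in $L_w$ has second moment $1/(a^jj!)$. By the Cauchy–Schwarz inequality,

$$\|G^\circ-G\|_1\le\sum_{j>m}\frac{b^j}{\sqrt{a^jj!}}\le\sum_{j>m}e^{-4j/\alpha}\le1/J.$$

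Take $\mu_{ij}=a+W_{ij}$ in every cell, with independent rows. Then (T1) holds, and $\mu/|\mu|$ has entries in the stated range.

Under the first prior, with probability at least $0.9$, nine tenths of the rows have all $W_{ij}\ge b/4$. An underapproximation that is constant along rows then gives $\pi(\mu)\ge M(a+0.225b)$.

Under the second prior suppose that (Z) holds, and let $R_iS_j\le\mu_{ij}$. Let $U$ index the $\lceil I/20\rceil$ largest $R_i$, and $V$ the $\lceil J/20\rceil$ largest $S_j$. Some cell of $U\times V$ has $\mu_{ij}=a$. Hence $R_iS_j\le a$ whenever $i\notin U$ and $j\notin V$. All other cells are at most $a+b$, so $\pi(\mu)\le M(a+0.11b)$ for large $J$.

Since $\nu$ and $\nu^\circ$ have the same mean, $|\mu|/M$ has the same expectation $\bar a\in[a,2a]$ under both priors. Its variance is at most $b^2/I$. For large $J$ it is therefore within $b/1000$ of $\bar a$ with probability at least $0.99$. Thus (T2) holds with

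$$\varepsilon=\frac b{40a}\ge c\sqrt{\frac{IJ\log J}N}.$$

Every estimator then has mean absolute error at least $\varepsilon/3$ at one of these tables. Q.E.D.

The next result shows that Theorem 1(ii) becomes false if the exponent in (A) is raised above $1/2$.

**Theorem 3.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that $N(\varepsilon)\le2IJ$ whenever $k=2$ and $\log I\ge C_\varepsilon\sqrt J\log^2J$.*

**Proof.** It suffices to obtain error $O(\varepsilon)$ when $1/\varepsilon$ is an integer greater than one. We may assume that $I$ is large. We use two independent samples of Poisson sizes with means $I$ and $IJ$. Their combined size exceeds $2IJ$ with probability less than $0.01$.

[1] *Splitting the rows.* This step follows Diakonikolas and Kane (2016). If row $i$ occurs $Y_i$ times in the first sample, split it into $1+Y_i$ equal rows, and distribute its observations in the second sample among them at random. Splitting does not change

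$$\pi(P)=\max_s\sum_i\min_{j:s_j>0}p_{ij}/s_j,$$

where $s$ ranges over probability vectors.

Call a new row *heavy* if its probability exceeds $1/(\varepsilon I)$. Since $E[Ip_{i+}/(1+Y_i)]\le1$, the heavy rows have expected total probability at most $\varepsilon$. So with probability at least $0.85$ this total is at most $10\varepsilon$ and there are at most $3I$ new rows. Condition on such a first sample. The counts $X_{ij}$ in the new table are independent Poisson variables, with means $\mu_{ij}$ summing to $IJ$.

[2] *Discretizing.* Let $\mathcal S$ consist of the vectors $s$ whose entries are non-negative multiples of $\varepsilon/J$ with sum in $[1-\varepsilon,1]$. Put

$$t_i(s)=\min_{j:s_j>0}\mu_{ij}/s_j,\qquad F(s)=\frac1{IJ}\sum_it_i(s).$$

Rounding an optimal $s$ downward, and normalizing members of $\mathcal S$, shows that $\pi\le\max_{\mathcal S}F\le\pi/(1-\varepsilon)$. Since $t_i\le2\mu_{i+}$, only heavy rows can have $t_i>T=2J/\varepsilon$. Truncating each $t_i$ at $T$ therefore changes $F$ by at most $20\varepsilon$.

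[3] *Testing one cell.* Put $\delta=\varepsilon^2$ and $m=\lceil K\log^2J\rceil$, with $K$ large in terms of $\varepsilon$. For each $a\ge\varepsilon^2$ we construct a function $\phi_a$, bounded in absolute value by $B=e^{O(m)}$, whose mean $g_a(\mu)$ under Poisson$(\mu)$ satisfies

$$0\le g_a\le1,\qquad g_a(\mu)\ge1-\delta/J\ \ (\mu\ge a),\qquad g_a(\mu)\le\delta/J\ \ (\mu\le(1-\varepsilon)a).$$

If $a>m$, the indicator of $X\ge(1-\varepsilon/2)a$ serves, by Chernoff's bound.

If $a\le m$, we use a polynomial in $y=e^{-\mu/m}$, a substitution like that of Carpentier et al. (2021). Write $y=\cos^2\omega$ with $0\le\omega<\pi/2$. We have $d\omega/d\mu\ge(8am)^{-1/2}$ for $\mu\le a$. So the values of $\omega$ at $(1-\varepsilon)a$ and $a$ differ by at least $\varepsilon^2/\sqrt{8m}$.

Apply Jackson's theorem to the even periodic function of $\omega$ that rises linearly from $0.1$ to $0.9$ across this gap and is constant on either side. It gives a polynomial in $y$ of degree $O(\sqrt m/\varepsilon^2)$ that maps $[0,1]$ into $[0,1]$, is at most $0.2$ for $\mu\le(1-\varepsilon)a$, and is at least $0.8$ for $\mu\ge a$. Compose it with the binomial probability of a majority of successes in $O(\log(J/\delta))$ trials.

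For large $K$ the result $g_a=\sum_hc_hy^h$ has degree at most $m$ and satisfies the three inequalities. As it is bounded by one on $[0,1]$, $\sum|c_h|\le e^{O(m)}$. It is the mean of $\phi_a(X)=\sum_hc_h(1-h/m)^X$. Finally, put $\phi_0=1$.

[4] *Testing a row.* There is a multilinear polynomial $H$ of degree $d=O_\delta(\sqrt J)$ that is within $\delta$ of $\prod_jv_j$ on $\{0,1\}^J$ (Nisan and Szegedy 1994, followed by majority amplification). By multilinearity the same holds on $[0,1]^J$. Chebyshev's growth bound, applied along lines through the centre of this cube, gives

$$|H|\le2(4B+2)^d\le I^{1/8}\quad\text{on }[-B,B]^J,$$

provided that $C_\varepsilon$ is large enough. Define

$$\hat F(s)=\frac\varepsilon I\sum_i\ \sum_{t\in\{\varepsilon J,2\varepsilon J,\dots,T\}}H\big(\phi_{ts_1}(X_{i1}),\dots,\phi_{ts_J}(X_{iJ})\big).$$

By independence and multilinearity, each summand has mean in $[-\delta,1+\delta]$. The mean is within $2\delta$ of $1$ if $t\le t_i$, and within $2\delta$ of $0$ if $t\ge t_i/(1-\varepsilon)$. So the mean of the inner sum, multiplied by $\varepsilon J$, lies between $\min(t_i,T)-5\varepsilon J$ and $t_i/(1-\varepsilon)+4\varepsilon J$. By [2], $E\hat F(s)=F(s)+O(\varepsilon)$.

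[5] *Maximizing.* The rows make independent contributions to $\hat F(s)$, each at most $2I^{-7/8}/\varepsilon$ in absolute value. Hoeffding's inequality gives

$$\Pr\Big(\max_{s\in\mathcal S}|\hat F(s)-E\hat F(s)|>\varepsilon\Big)\le2(1+J/\varepsilon)^J\exp(-\varepsilon^4I^{3/4}/24)<0.01$$

for large $C_\varepsilon$. Thus $\max_{\mathcal S}\hat F$ is within $O(\varepsilon)$ of $\pi$ with probability greater than $2/3$. Q.E.D.

**Remark.** Under (A) and for fixed $k$, no bias correction can improve the order of the worst-case error of $\hat\pi$. Already for $2\times2\times2$ tables that order is $N^{-1/3}$. A correction may still improve the constant, or the error at a particular table. Our bounds concern the number of observations only: $\hat\pi$ is the global maximum for the observed table, and we make no claim about the time needed to find it or about Levin's conjecture on his algorithm. Outside (A) we have not determined the exact order of $N(\varepsilon)$.

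## References

Bun, M. and Thaler, J. (2013). Dual lower bounds for approximate degree and Markov–Bernstein inequalities. *Proc. ICALP*.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Ann. Statist.* 49; arXiv:1809.08330.

Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. *Proc. FOCS*.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Trans. Inform. Theory* 64; arXiv:1705.00807.

Levin, B. (1985). On calculating maximum rank one underapproximations for positive arrays. Columbia University Biostatistics Technical Report B-48.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4.

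Okamoto, M. (1958). Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.* 10.

Pan, X. (2006). *Factors influencing the mixture index of model fit in contingency tables showing independence.* Dissertation, University of Maryland.

Pearson, A. and Lladser, M. E. (2020a). Hidden independence in unstructured probabilistic models. *Proc. AofA*; arXiv:2004.08710.

Pearson, A. and Lladser, M. E. (2020b). On contamination of symbolic datasets. arXiv:2002.05592.

Reiczigel, J., Ispány, M., Tusnády, G., Michaletzky, G. and Marozzi, M. (2018). Bias-corrected estimation of the Rudas–Clogg–Lindsay mixture index of fit. *Br. J. Math. Stat. Psychol.* 71, 459–471.

Rudas, T., Clogg, C. C. and Lindsay, B. G. (1994). A new index of fit based on mixture methods for the analysis of contingency tables. *J. R. Statist. Soc. B* 56, 623–639.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47.
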